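# Exact Critical Angles for the Symmetrized Multiplicative Schwarz Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the forward–backward Schwarz sweep over $J+1$ subspaces for coercive nonsymmetric problems whose numerical range lies in a sector of half-angle $\theta$. We ask how large $\theta$ may be if the method is to work for every such problem and every space decomposition. For every $J$ and every relaxation parameter in $(0,2)$, we find the exact angle beyond which the preconditioned operator can be singular. For exact local solvers this angle is given by $J\sin^2\theta=1$, and below it the smallest sector containing all possible eigenvalues has half-angle $\theta+\arcsin(\sqrt J\sin\theta)$. For exact local solvers and $J\ge10^5$, we prove that the iteration converges for all problems and decompositions if and only if $(J+1)\sin^2\theta\le1$. This gives a sharp sector criterion for the symmetric Gauss–Seidel method on complex matrices of order above $10^5$. For smaller $J$ we determine the cotangent of the critical angle for convergence only to within $1/2$.

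**Key words.** Schwarz methods, space decomposition, nonsymmetric problems, numerical range, symmetric Gauss–Seidel method

**AMS subject classifications.** 65N55, 65F10, 15A60

## 1. Introduction

A multiplicative Schwarz method corrects an approximate solution in one subspace after another. For symmetric and positive definite (SPD) problems, exact corrections are orthogonal projections. The method then converges for every space decomposition [3, 8], and its contraction number is given by the identity of Xu and Zikatanov [9]. Following a forward sweep by a backward sweep yields an SPD preconditioner.

For nonsymmetric problems the projections are oblique, and the available results need more structure. Cai and Widlund [4] treat lower order perturbations of SPD problems by means of a sufficiently fine coarse mesh. Alefeld and Varga [1] prove convergence of symmetric relaxation for H-matrices. Zhang and Benzi [11] give sufficient conditions in terms of P-regular splittings. Nabben and Rooch [7] analyze V-cycles whose coarse corrections are orthogonal in a chosen inner product.

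Feng and Lorton [5] formulate Schwarz methods under inf-sup conditions alone. One of their methods is a "symmetrized" sweep $\mathcal E_{\rm sy}$, which applies the same nonsymmetric local solvers forward and then backward. Their estimates concern the additive and hybrid operators. They leave open whether $\mathcal P_{\rm sy}=\mathcal I-\mathcal E_{\rm sy}$ is invertible and whether the sweep converges.

This paper asks for the exact amount of nonsymmetry that $\mathcal E_{\rm sy}$ tolerates. We consider coercive forms with numerical range in the sector $|\arg z|\le\theta$ and arbitrary decompositions into $J+1$ subspaces. For exact local solvers the answers are as follows.

| Property required of all forms and decompositions | Critical angle | Proved for |
|---|---|---|
| $\mathcal P_{\rm sy}$ is invertible | $\arcsin J^{-1/2}$ | all $J\ge1$ |
| the eigenvalues of $\mathcal P_{\rm sy}$ have positive real part | $\arcsin (J+1)^{-1/2}$ | all $J\ge1$ |
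| the iteration converges | $\arcsin (J+1)^{-1/2}$ | $J\ge10^5$ |

We also obtain the first angle for every relaxation parameter, and a condition number estimate for exact local solvers.

The closest earlier result known to us is that of Li and Sze [6]. They determine the optimal region for the eigenvalues of $I-A_{11}^{-1}A_{12}A_{22}^{-1}A_{21}$ for a sectorial $2\times2$ block matrix. This is the case $J=1$ with a direct sum. The additive preconditioner inherits coercivity from the form, as shown by Ayuso de Dios, Barker and Vassilevski [2], so it never becomes singular.

Section 2 fixes the setting. Section 3 derives identities for one sweep and constructs model problems. Section 4 treats invertibility and the spectrum, and Section 5 treats convergence. Section 6 applies the results to convection-diffusion problems.

## 2. Functional setting and statement of problems

### 2.1. Discrete problem

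Let $V$ be a finite dimensional complex space. Let $a(\cdot,\cdot)$ be a sesquilinear form on $V$, linear in its first argument, and write $a[v]=a(v,v)$. Fix $0<\theta<\pi/2$ and put $t=\tan\theta$. Our assumption is

$$
\operatorname{Re}a[v]>0,\qquad |\operatorname{Im}a[v]|\le t\operatorname{Re}a[v]\qquad\forall\,0\ne v\in V. \tag{2.1}
$$

Real forms are included by complexification. For them, (2.1) says that the skew part has norm at most $t$ relative to the symmetric part.

Diagonalizing the Hermitian and skew-Hermitian parts simultaneously gives coordinates in which

$$
a(v,w)=\sum_m e^{i\varphi_m}v_m\overline{w_m},\qquad|\varphi_m|\le\theta. \tag{2.2}
$$

With $\|v\|_0^2=\operatorname{Re}a[v]$, it follows that $|a(v,w)|\le\sec\theta\,\|v\|_0\|w\|_0$. The norm $\|v\|_a=\sup_w|a(v,w)|/\|w\|_0$ used in [5] therefore lies between $\|v\|_0$ and $\sec\theta\,\|v\|_0$.

### 2.2. Space decomposition and local solvers

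Let $V=V_0+\dots+V_J$ with $J\ge1$. The sum need not be direct. We call such a decomposition, together with a form satisfying (2.1), a *$\theta$-problem*. Define $\mathcal P_j:V\to V_j$ by

$$
a(\mathcal P_jv,w)=a(v,w)\qquad\forall\, w\in V_j.
$$

For a relaxation parameter $0<\omega<2$, set

$$
\mathcal T_j=\mathcal I-\omega\mathcal P_j,\qquad
\mathcal E_{\rm sy}=\mathcal T_0\cdots\mathcal T_J\mathcal T_J\cdots\mathcal T_0,\qquad
\mathcal P_{\rm sy}=\mathcal I-\mathcal E_{\rm sy}.
$$

This is the symmetrized method of [5] with local forms $a/\omega$. Exact local solvers correspond to $\omega=1$. Throughout,

$$
\eta=1-\omega,\qquad \nu=\frac{\omega}{2-\omega}=\frac{\omega^2}{1-\eta^2}.
$$

### 2.3. Main objective

We seek the largest angles for which all $\theta$-problems have the properties listed in Section 1. Two observations will be used repeatedly.

**Remark 2.1.** (a) The operators are defined even if the $V_j$ do not span $V$. The range of $\mathcal P_{\rm sy}$ lies in $\sum_jV_j$. Hence every eigenvalue $\lambda\ne1$ of $\mathcal E_{\rm sy}$ is also an eigenvalue for the $\theta$-problem on $\sum_jV_j$.

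(b) Scaling the skew-Hermitian part of $a$ down to zero deforms a $\theta$-problem, through $\theta$-problems, into one with $\|\mathcal E_{\rm sy}\|_0\le1$. So if $\mathcal E_{\rm sy}$ has no eigenvalue of modulus one for any $\theta$-problem, then $\rho(\mathcal E_{\rm sy})<1$ for all of them. Likewise, if $\mathcal P_{\rm sy}$ is invertible for all real $\theta$-problems, then its determinant is positive for all of them.

## 3. Identities for one sweep

The main idea is to compare the forward and backward iterates at the same subspace. We measure their difference in a family of norms obtained by rotating the form. Nothing in this section requires the $V_j$ to span $V$.

### 3.1. Rotated norms

For $|\psi|<\pi/2-\theta$, let $(\cdot,\cdot)_\psi$ be the inner product with

$$
\|v\|_\psi^2=\operatorname{Re}\bigl(e^{i\psi}a[v]\bigr),
$$

and put

$$
s=\frac{\sin\theta}{\cos\psi}<1,\qquad \tau=\frac{s^2}{1-s^2}.
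$$

We drop the subscript $\psi$ when it is fixed. Note that $\tau=t^2$ for $\psi=0$, and $s=t$ for $\psi=\theta$. Define $\mathcal N$ and $\mathcal K$ by

$$
(\mathcal Nv,w)=(1-s^2)\cos\psi\;a(v,w),\qquad\mathcal K=\mathcal N-\mathcal I.
$$

**Lemma 3.1.** *We have $\|\mathcal K\|\le s$. For $w\in V$ and $w^\circ=(\mathcal I-\mathcal P_j)w$,*

$$
\|w\|^2-(1-s^2)\|w^\circ\|^2=\|w-\mathcal Nw^\circ\|^2+\bigl(s^2\|w^\circ\|^2-\|\mathcal Kw^\circ\|^2\bigr). \tag{3.1}
$$

*In particular, $\|\mathcal I-\mathcal P_j\|^2\le1+\tau$.*

*Proof.* In the coordinates (2.2), both the inner product and $\mathcal N$ are diagonal. The entry of $\mathcal N$ belonging to the phase $\varphi$ is $n=(1-s^2)\cos\psi\,e^{i\varphi}/\cos(\psi+\varphi)$. The identity

$$
\cos^2\psi+\cos^2(\psi+\varphi)-2\cos\psi\cos\varphi\cos(\psi+\varphi)=\sin^2\varphi
$$

gives

$$
|n-1|^2-s^2=\frac{(1-s^2)(\sin^2\varphi-\sin^2\theta)}{\cos^2(\psi+\varphi)}\le0.
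$$

Next let $u=\mathcal P_jw$. Since $a(w^\circ,u)=0$, we have $(w^\circ,u)=-(\mathcal Kw^\circ,u)$. Hence $\|w\|^2=\|w^\circ\|^2-\|\mathcal Kw^\circ\|^2+\|u-\mathcal Kw^\circ\|^2$, which is (3.1). ∎

For $\psi=0$, the norm bound is the known estimate $\|\mathcal I-\mathcal P_j\|_0\le\sec\theta$ (cf. [10]). We shall need both the rotation and the remainder.

### 3.2. Forward and backward iterates

Given $x$, define for $0\le j\le J$

$$
x_{-1}=x,\qquad x_j=\mathcal T_jx_{j-1},\qquad y_{J+1}=x_J,\qquad y_j=\mathcal T_jy_{j+1}.
$$

Put

$$
d_j=x_{j-1}-y_j,\qquad u_j=\mathcal P_jx_{j-1},\qquad v_j=\mathcal P_jy_{j+1},\qquad e_j=(\mathcal I-\mathcal P_j)d_j .
$$

Then $d_0=\mathcal P_{\rm sy}x$, $d_{J+1}=0$, $e_J=0$, and

$$
d_j=e_j+u_j-\eta v_j,\qquad d_{j+1}=e_j+\eta u_j-v_j. \tag{3.2}
$$

Let $r_j=\operatorname{Re}\bigl(e^{i\psi}a(x_{j-1},d_j)\bigr)$, and let $\Pi_j$ be the $(\cdot,\cdot)_\psi$-orthogonal projection onto $V_j$. The vectors $d_j$, $d_{j+1}$ and $e_j$ have the same image under $\mathcal I-\Pi_j$.

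**Lemma 3.2.** *For $0\le j\le J$,*

$$
a(x_{j-1},d_j)-a(x_j,d_{j+1})=a(u_j,d_j-\eta d_{j+1}), \tag{3.3}
$$

$$
r_j-r_{j+1}=\frac{\|\Pi_j(d_j-\eta d_{j+1})\|^2}{1-\eta^2}-\nu\|\Pi_je_j\|^2, \tag{3.4}
$$

*and $\|\Pi_je_j\|^2\le\tau\|(\mathcal I-\Pi_j)d_j\|^2$. If $\omega=1$, the right-hand side of (3.3) equals $a[d_j]-a[e_j]$.*

*Proof.* Write $x_{j-1}=x^\circ+u_j$ and $x_j=x^\circ+\eta u_j$, where $a(x^\circ,V_j)=0$. Since $d_j-d_{j+1}\in V_j$, we obtain (3.3).

By (3.2), $d_j-\eta d_{j+1}=\omega e_j+(1-\eta^2)u_j$. Because $a(e_j,u_j)=0$, it follows that

$$
r_j-r_{j+1}=2\omega\operatorname{Re}(u_j,e_j)+(1-\eta^2)\|u_j\|^2.
$$

Completing the square gives (3.4).

Lemma 3.1 with $w=(\mathcal I-\Pi_j)d_j$ gives $\|e_j\|^2\le(1+\tau)\|w\|^2$. This is the stated bound, since $\|e_j\|^2=\|w\|^2+\|\Pi_je_j\|^2$. Finally, for $\omega=1$ we have $u_j=d_j-e_j$ and $a(e_j,d_j)=a[e_j]$. ∎

By Lemma 3.1, the *defects*

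$$
\delta_j=\|d_j\|^2-(1-s^2)\|e_j\|^2,\qquad\delta_j'=\|d_{j+1}\|^2-(1-s^2)\|e_j\|^2
$$

are nonnegative.

**Lemma 3.3.** *Let $\omega=1$. Then*

$$
r_1\ge\bigl(1-(J-1)\tau\bigr)\max_{1\le j\le J}\|d_j\|^2, \tag{3.5}
$$

$$
r_0=(1-J\tau)\|d_0\|^2+\sum_{j=0}^{J-1}\Bigl[(J-j)\tau\,\delta_j+\bigl(1-(J-j-1)\tau\bigr)\delta_j'\Bigr]. \tag{3.6}
$$

*Proof.* Let $D_j=\|d_j\|^2$. Lemma 3.2 gives $r_j-r_{j+1}=D_j-\|e_j\|^2$, so

$$
r_1\ge\sum_{j=1}^JD_j-(1+\tau)\sum_{j=1}^{J-1}\min(D_j,D_{j+1}).
$$

Bound each minimum by its entry farther from an index where $D_j$ is largest. This shows that $\sum D_j-\sum\min(D_j,D_{j+1})\ge\max D_j$, and (3.5) follows.

For (3.6), put $c_j=1-(J-j)\tau$. Since $1-c_j+c_{j+1}=(1-s^2)^{-1}$,

$$
(r_j-c_jD_j)-(r_{j+1}-c_{j+1}D_{j+1})=(1-c_j)\delta_j+c_{j+1}\delta_j'.
$$

Sum over $j<J$ and use $r_J=D_J$. ∎

### 3.3. Model problems

The next lemma shows that any admissible sequence of differences can be approximated by an actual sweep.

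**Lemma 3.4.** *Let a form $b$ on a space $U$ satisfy (2.1), and let $|\varphi|\le\theta$. Suppose that $w_j\ne0$, $\hat d_j$ and $\hat e_j$ in $U$ satisfy $\hat d_{J+1}=0$ and*

$$
b(\hat e_j,w_j)=0,\qquad \hat d_j-\hat e_j,\ \hat d_{j+1}-\hat e_j\in\mathbb Cw_j\qquad(0\le j\le J).
$$

*Define $\hat u_j,\hat v_j\in\mathbb Cw_j$ by the equations (3.2). Equip $V=U\oplus\mathbb C$ with the form $a=b\oplus e^{i\varphi}$. Then there are numbers $\zeta_j$ with the following property. If $V_j=\mathbb C(w_j,\varepsilon\zeta_j)$ and $x=(\xi^\varepsilon,1/\varepsilon)$, where $\xi^\varepsilon\to0$ as $\varepsilon\downarrow0$, then*

$$
d_0\to(\hat d_0,0),\qquad a(x,d_0)\to R:=\sum_{j=0}^Jb(\hat u_j,\hat d_j-\eta\hat d_{j+1}).
$$

*For real data and $\varphi=0$, the construction is real.*

*Proof.* Put $\xi_{-1}=0$ and $\xi_j=\xi_{j-1}-\omega\hat u_j$. Define $\zeta_j$ by $b(\xi_{j-1}-\hat u_j,w_j)+e^{i\varphi}\bar\zeta_j=0$. We have

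$$
\mathcal P_j(\xi,\sigma/\varepsilon)=\frac{b(\xi,w_j)+e^{i\varphi}\sigma\bar\zeta_j}{b[w_j]+e^{i\varphi}\varepsilon^2|\zeta_j|^2}\,(w_j,\varepsilon\zeta_j).
$$

Thus $\sigma=1+O(\varepsilon^2)$ throughout the sweep. By induction, the $U$-component of $x_j$ tends to $\xi_j$, and $u_j\to(\hat u_j,0)$.

By backward induction, the $U$-component of $y_{j+1}$ tends to

$$
\xi_j-\hat d_{j+1}=(\xi_{j-1}-\hat u_j)-\hat e_j+\hat v_j,
$$

and $v_j\to(\hat v_j,0)$. Hence $d_j\to(\hat d_j,0)$. Summing (3.3) completes the proof. ∎

## 4. Invertibility and spectrum of $\mathcal P_{\rm sy}$

### 4.1. The critical angle for invertibility

Put $G_k=(1-\eta^{2k})^{-1}$ and

$$
L=L(J,\omega):=\nu\max_{\substack{k,l\ge1\\k+l\le J+1}}\frac{J+1-k-l}{G_k+G_l-1}.
$$

Note that $L\le\nu(J-1)$ and $L(J,1)=J-1$.

For $\omega\ne1$ and $c>1-G_1$, let

$$
h(c)=\eta^2+(1-\eta^2)c>0,\qquad\Phi(c)=c/h(c).
$$

The function $\Phi$ is increasing and concave, and $\Phi(c)\ge c$ on $[0,1]$. It satisfies

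$$
\Phi(G_k)=G_{k+1},\qquad\Phi(1-G_{l+1})=1-G_l. \tag{4.1}
$$

**Lemma 4.1.** *Let $\omega\ne1$, $c'>1-G_1$, $c\le\Phi(c')$ and $h=h(c')$. Then*

$$
\begin{aligned}
r_j-c\|d_j\|^2\ge{}&r_{j+1}-c'\|d_{j+1}\|^2+(c'-c-\nu\tau)\|(\mathcal I-\Pi_j)d_j\|^2\\
&+\frac h{1-\eta^2}\Bigl\|\Pi_j\Bigl(d_{j+1}-\frac\eta hd_j\Bigr)\Bigr\|^2.
\end{aligned} \tag{4.2}
$$

*Moreover, $r_J=G_1\|d_J\|^2$. If $J\nu\tau\le1$, then $r_0\ge(1-J\nu\tau)\|d_0\|^2$.*

*Proof.* For any vectors $p,q$,

$$
\frac{\|p-\eta q\|^2}{1-\eta^2}+c'\|q\|^2=\Phi(c')\|p\|^2+\frac h{1-\eta^2}\Bigl\|q-\frac\eta hp\Bigr\|^2.
$$

Taking $p=\Pi_jd_j$ and $q=\Pi_jd_{j+1}$ in Lemma 3.2 gives (4.2). The formula for $r_J$ is (3.4) with $e_J=d_{J+1}=0$. For the last assertion, apply (4.2) successively with the constants $1-(J-j)\nu\tau\in[0,1]$. ∎

**Proposition 4.2.** *If $Lt^2<1$, then $\mathcal P_{\rm sy}$ is invertible for every $\theta$-problem.*

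*Proof.* Take $\psi=0$ and suppose that $d_0=0$. It suffices to show that all $d_j$ vanish. Then all $u_j$ vanish by (3.2), so $a(x,V_j)=0$ for every $j$, and $x=0$.

If $\omega=1$, then $r_1=\operatorname{Re}a(x_0,d_0)=0$, and (3.5) applies.

Let $\omega\ne1$, and choose $\tau'>t^2$ with $L\tau'<1$. Define

$$
c_J=G_1,\qquad c_j=\min\{c_{j+1}-\nu\tau',\ \Phi(c_{j+1})\}.
$$

We check by descending induction that $c_j>1-G_1$ for $j\ge1$, so that the recursion reaches $c_0$. The sequence decreases at each step, and $\Phi(c)-c$ is concave. Hence the steps at which the first alternative is the minimum are consecutive. By (4.1),

$$
c_j=\Phi^{l-1}(G_k-m\nu\tau')
$$

for some $k,l\ge1$ and $m\ge0$ with $k+l+m=J-j+2\le J+1$. The definition of $L$ gives $G_k-m\nu\tau'>1-G_l$. So $c_j>1-G_1$, again by (4.1).

Now sum (4.2) with $c=c_j$ and $c'=c_{j+1}$. Both $r_0-c_0\|d_0\|^2$ and $r_J-c_J\|d_J\|^2$ are zero, so all the nonnegative remainders vanish. Thus each $d_{j+1}$ is a multiple of $d_j$, and all $d_j$ are zero. ∎

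**Proposition 4.3.** *If $Lt^2>1$, then $\mathcal P_{\rm sy}$ is singular for some real $\theta$-problem.*

*Proof.* Choose $k,l\ge1$ such that $m=J+1-k-l$ satisfies $m\nu t^2>G_k+G_l-1$. On $U=\mathbb R^2$, let

$$
b(v,w)=v_1w_1+v_2w_2+t(v_1w_2-v_2w_1).
$$

For $l\le j<l+m$, take $w_j=(0,1)$ and $\hat e_j=(1,-t)$. For the other $j$, take $w_j=(1,0)$ and $\hat e_j=0$. Let $\hat d_j=(p_j,0)$, where

$$
p_0=p_{J+1}=0,\qquad p_l=\dots=p_{l+m}=1.
$$

These data satisfy the hypotheses of Lemma 3.4, which we use with $\varphi=0$.

We evaluate $R$ as in (3.4). Each of the $m$ middle indices contributes $-\nu t^2$. Each other index contributes $(p_j-\eta p_{j+1})^2/(1-\eta^2)$. On the two end blocks, the only constraints on the numbers $p_j-\eta p_{j+1}$ are

$$
\sum_{j<l}\eta^j(p_j-\eta p_{j+1})=-\eta^l,\qquad\sum_{j\ge l+m}\eta^{j-l-m}(p_j-\eta p_{j+1})=1.
$$

By the Cauchy–Schwarz inequality, the least contributions of these blocks are $G_l-1$ and $G_k$. With the minimizing choice,

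$$
R=G_k+G_l-1-m\nu t^2<0.
$$

Suppose that $\mathcal P_{\rm sy}$ is invertible for all real $\theta$-problems. By Remark 2.1(b), its determinant is then always positive. In the model problem on $\mathbb R^3$, the leading $2\times2$ block of $\mathcal P_{\rm sy}$ tends to the operator of the planar problem with subspaces $\mathbb Rw_j$. That limit has positive determinant.

Since $\hat d_0=0$, we can therefore choose $\xi^\varepsilon\to0$ so that $x=(\xi^\varepsilon,1/\varepsilon)$ satisfies $\mathcal P_{\rm sy}x=(0,\beta_\varepsilon)$ for some number $\beta_\varepsilon$. By Lemma 3.4, $\beta_\varepsilon/\varepsilon=a(x,d_0)\to R<0$. The Schur complement of the leading block is $\varepsilon\beta_\varepsilon$, so $\det\mathcal P_{\rm sy}<0$ for small $\varepsilon$. In particular $\mathcal P_{\rm sy}$ is onto, and the $V_j$ span $\mathbb R^3$. This is a contradiction. ∎

The two propositions give the first main result.

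**Theorem 4.4.** *Let $J\ge1$ and $0<\omega<2$. The operator $\mathcal P_{\rm sy}$ is invertible for every $\theta$-problem if $L\tan^2\theta<1$, and singular for some real $\theta$-problem if $L\tan^2\theta>1$. For $\omega=1$, these conditions read $J\sin^2\theta<1$ and $J\sin^2\theta>1$.*

### 4.2. Spectral sector and condition number estimate

**Theorem 4.5.** *Let $\omega=1$, $J\sin^2\theta<1$ and $\alpha=\arcsin(\sqrt J\sin\theta)$. Every eigenvalue $z$ of $\mathcal P_{\rm sy}$ satisfies*

$$
z\ne0,\qquad|\arg z|\le\theta+\alpha.
$$

*No smaller angle is valid for all $\theta$-problems, even if all $V_j$ are one dimensional.*

*Proof.* We have $z\ne0$ by Theorem 4.4, and we may assume $z\ne1$. An eigenvector $x$ then lies in the range of $\mathcal T_0$, so $x_0=x$ and

$$
\bar z\,a[x]=a(x_0,d_0)=a(x_0,d_1).
$$

If $|\psi|<\pi/2-\alpha$, then $Js^2<1$, that is, $(J-1)\tau<1$. By (3.5), $\operatorname{Re}\bigl(e^{i\psi}a(x_0,d_1)\bigr)\ge0$ for all such $\psi$. Hence $|\arg a(x_0,d_1)|\le\alpha$, which proves the bound.

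For sharpness, take $U=\mathbb C^2$ with $b(v,w)=e^{i\theta}v_1\bar w_1+e^{-i\theta}v_2\bar w_2$, and set

$$
\hat e=(1,1),\qquad\hat u=J^{-1/2}e^{i\alpha}(e^{i\theta},-e^{-i\theta}),\qquad\hat d=\hat e+\hat u.
$$

Then

$$
b(\hat e,\hat u)=0,\qquad b[\hat e]=Jb[\hat u]=2\cos\theta,\qquad Jb(\hat u,\hat e)=4i\cos\theta\sin\alpha\,e^{i\alpha}.
$$

Apply Lemma 3.4 to the indices $1,\dots,J$, with $\varphi=-\theta$, $\xi^\varepsilon=0$ and $\hat d_j=\hat d$. Take $(w_j,\hat e_j)=(\hat u,\hat e)$ for $j<J$, and $(w_J,\hat e_J)=(\hat d,0)$. We obtain $d_1\to(\hat d,0)\neq0$ and

$$
a(x,d_1)\to Jb[\hat d]-(J-1)b[\hat e]=4\cos\theta\cos\alpha\;e^{i\alpha}.
$$

Define $z$ by $\bar z=a(x,d_1)/a[x]$, and let $V_0=\mathbb C(d_1-zx)$. This is a line for small $\varepsilon$, because $zx\to0$. By construction $\mathcal T_0x=x$ and $\mathcal T_0d_1=zx$, so $\mathcal P_{\rm sy}x=zx$. Finally $\arg\bar z\to\alpha+\theta$, and Remark 2.1(a) applies. ∎

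The inequality $\theta+\alpha<\pi/2$ is equivalent to $(J+1)\sin^2\theta<1$. Since a $\theta$-problem is also a $\theta'$-problem for $\theta'>\theta$, we obtain the second critical angle.

**Corollary 4.6.** *Let $\omega=1$ and $J\ge1$. If $(J+1)\sin^2\theta<1$, all eigenvalues of $\mathcal P_{\rm sy}$ have positive real part. If $(J+1)\sin^2\theta>1$, there is a $\theta$-problem with one dimensional subspaces for which $\mathcal P_{\rm sy}$ has an eigenvalue with negative real part. For that problem, $\rho(\mathcal I-c\,\mathcal P_{\rm sy})>1$ for every $c>0$.*

For quantitative estimates we use a stable decomposition assumption of the type in [5].

**(SD)** Every $w\in V$ can be written as $w=\sum_jw_j$ with $w_j\in V_j$ and $\sum_j\|w_j\|_0\le C_V\|w\|_0$.

**Theorem 4.7.** *Let $\omega=1$, $J\ge2$ and $J\sin^2\theta<1$. Under (SD),*

$$
\|\mathcal P_{\rm sy}\|_0\le7,\qquad\|\mathcal P_{\rm sy}^{-1}\|_0\le\frac{30JC_V^2}{1-J\sin^2\theta},\qquad
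\|\mathcal P_{\rm sy}\|_a\|\mathcal P_{\rm sy}^{-1}\|_a\le\frac{420JC_V^2}{1-J\sin^2\theta}.
$$

*Proof.* Take $\psi=0$. Since $\sec^2\theta<J/(J-1)\le2$, Lemma 3.1 gives $\|\mathcal P_{\rm sy}\|\le1+\sec^{2J+1}\theta\le7$.

Let $\varrho=1-(J-1)t^2\ge1-J\sin^2\theta$. From $a(e_j,u_j)=0$ we get $|(e_j,u_j)|\le t\|e_j\|\|u_j\|$, and so

$$
r_j-r_{j+1}\ge\tfrac12\|u_j\|^2-2t^2\|e_j\|^2.
$$

By (3.5), $\|e_j\|^2\le2r_1/\varrho$ for $1\le j<J$. Summation gives $\sum_{j\ge1}\|u_j\|^2\le10r_1/\varrho$.

Decompose $x_0=\sum w_j$ as in (SD). Since $a(x_j,w_j)=0$,

$$
\|x_0\|^2=\operatorname{Re}\sum_ja(x_0-x_j,w_j)\le\sqrt2\,C_V\|x_0\|\sum_{j\ge1}\|u_j\|.
$$

Hence $\|x_0\|^2\le20JC_V^2r_1/\varrho$. We also have

$$
r_1=\operatorname{Re}a(x_0,d_0)\le\sqrt2\|x_0\|\|d_0\|,\qquad\|x-x_0\|=\|\mathcal P_0d_0\|\le\sqrt2\|d_0\|.
$$

As $C_V\ge1$, the second bound follows. Passing to $\|\cdot\|_a$ multiplies the condition number by at most $\sec^2\theta\le2$. ∎

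## 5. Convergence theory

By Corollary 4.6, convergence for all $\theta$-problems with $\omega=1$ requires $Jt^2\le1$. For the converse we must exclude eigenvalues on the whole unit circle.

### 5.1. Splitting the sweep

Suppose that $\mathcal E_{\rm sy}$ has an eigenvalue $\lambda\ne1$ with $|\lambda|=1$. After passing to the complex conjugate problem if necessary, we have $\lambda=e^{2i\gamma}$ with $0<\gamma\le\pi/2$. Run the sweep from an eigenvector and put $k=\lfloor J/2\rfloor$. In this section $x$ denotes the iterate $x_k$, which is nonzero.

If $\omega=1$ and $J$ is even, set $y=y_k$ and let $\mathcal F$ be the symmetrized sweep over $V_k,\dots,V_J$. Otherwise set $y=y_{k+1}$ and let $\mathcal F$ be the symmetrized sweep over $V_{k+1},\dots,V_J$. In both cases let $\mathcal F'$ be the symmetrized sweep over $V_k,V_{k-1},\dots,V_0$. Then

$$
\mathcal Fx=y,\qquad\mathcal F'y=\lambda x.
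$$

Put $d=x-y$ and $d'=y-\lambda x$. Define remainders $\mathcal R,\mathcal R'$ by

$$
\operatorname{Re}\bigl(e^{i\psi}a(x,d)\bigr)=\tfrac{1+\mu}2\|d\|^2+\mathcal R,\qquad
\operatorname{Re}\bigl(e^{i\psi}a(y,d')\bigr)=\tfrac{1+\mu}2\|d'\|^2+\mathcal R',
$$

where

$$
\mu=\begin{cases}1-(J-1)\tau,&\omega=1,\ J\text{ odd},\\ \bigl(1-(J-1)\tau\bigr)/(1+\tau)=1-Js^2,&\omega=1,\ J\text{ even},\\ 1-\nu J\tau,&\omega\ne1.\end{cases}
$$

For $\omega=1$, apply (3.6), with $k$ in place of $J$, to each half. If $J$ is odd, the remainder is exactly the sum in (3.6). If $J$ is even, $x$ and $y$ lie in the range of $\mathcal T_k$, so in each half $\delta_0=s^2\|d_0\|^2$. The remainder is then the sum in (3.6) without the term containing $\delta_0$.

Thus $\mathcal R,\mathcal R'\ge0$ if $\omega=1$ and $ks^2\le1$. By Lemma 4.1, the same holds if $\omega\ne1$ and $\nu J\tau\le2$.

Finally, set

$$
\kappa=\tan\tfrac\gamma2\in(0,1],\qquad p=\sin\tfrac\gamma2\,(x+e^{-i\gamma}y),\qquad q=\cos\tfrac\gamma2\,(x-e^{-i\gamma}y),
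$$

and $M=\|p\|^2+\|q\|^2>0$.

**Lemma 5.1.** *For $|\psi|<\pi/2-\theta$,*

$$
\|d\|^2+\|d'\|^2=2M,\qquad\|x\|^2+\|y\|^2\le\kappa^{-2}\|p\|^2+\|q\|^2, \tag{5.1}
$$

$$
\mu M+\mathcal R+\mathcal R'\le\kappa^{-1}\tan(\theta-\psi)\|p\|^2+\kappa\tan(\theta+\psi)\|q\|^2. \tag{5.2}
$$

*Proof.* We have $d=e^{i\gamma/2}(q-ip)$ and $d'=-e^{3i\gamma/2}(q+ip)$. Both parts of (5.1) follow from the parallelogram law.

Expanding the forms gives

$$
\begin{aligned}
a(x,d)+a(y,d')-\tfrac12\bigl(a[d]+a[d']\bigr)
&=i\sin\gamma\,\bigl(e^{i\gamma}a(x,y)+e^{-i\gamma}a(y,x)\bigr)\\
&=i\bigl(\kappa^{-1}a[p]-\kappa\,a[q]\bigr).
\end{aligned}
$$

Multiply by $e^{i\psi}$ and take real parts. Then (5.2) follows from

$$
\tan(\psi-\theta)\|v\|^2\le\operatorname{Im}\bigl(e^{i\psi}a[v]\bigr)\le\tan(\psi+\theta)\|v\|^2. \qquad ∎
$$

Discarding the remainders gives a criterion for every $J$.

**Proposition 5.2.** *We have $\rho(\mathcal E_{\rm sy})<1$ for every $\theta$-problem in each of the following cases:*

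*(i) $\omega=1$ and $(J-1+t)t^2+t<1$, which holds if $\cot\theta\ge\sqrt J+\frac12$;*

*(ii) $0<\omega<2$ and $\nu Jt^2+t<1$.*

*Proof.* For $\omega=1$, condition (ii) implies (i), so in case (ii) we may assume $\omega\neq1$. In both cases $t<1$ and $Lt^2<1$, so $1$ is not an eigenvalue of $\mathcal E_{\rm sy}$. By Remark 2.1(b), it remains to exclude the situation above.

Choose $\psi\in[0,\theta)$ with $\kappa^2=\tan(\theta-\psi)/\tan(\theta+\psi)$. Both coefficients on the right of (5.2) then equal $\sigma>0$, where

$$
\sigma^2=\frac{\sin^2\theta-\sin^2\psi}{\cos^2\theta-\sin^2\psi}\le t^2,\qquad\tau=\frac{t^2(1-\sigma^2)}{1-t^2}.
$$

Since $s\le t$, the conditions for $\mathcal R,\mathcal R'\ge0$ hold. Hence $\mu\le\sigma$.

In case (i) this gives $1-\sigma\le(J-1+\sigma)\tau$. Dividing by $1-\sigma$ and using $\sigma\le t$ yields $1-t\le(J-1+t)t^2$, a contradiction. In case (ii) the same steps yield $1-t\le\nu Jt^2$, again a contradiction.

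Finally, if $1/t\ge\sqrt J+\frac12$, then $t\le\frac23$ and $t^{-2}-t^{-1}\ge J-\frac14>J-1+t$. ∎

### 5.2. A lower bound for the remainder

In this subsection,

$$
\omega=1,\qquad J\ge10^5,\qquad t^2=1/J,\qquad\psi=\theta. \tag{5.3}
$$

Then $s=t<0.0032$, $\tau=1/(J-1)$ and $\mu=0$, so the remainders can no longer be discarded. We show that they can be small only when the starting vector is large, as it is in Lemma 3.4.

**Lemma 5.3.** *Under (5.3),*

$$
\|d\|^2\le65\,\mathcal R+9\|x\|\sqrt{\mathcal R},\qquad\|d'\|^2\le65\,\mathcal R'+9\|y\|\sqrt{\mathcal R'}.
$$

*Proof.* The two proofs are identical. We use the notation of Section 3.2 for the sweep $\mathcal F$ started at $x$, with its subspaces renumbered $0,\dots,k$. Thus $d_0=d$. Let $n=\lfloor(J-1)/4\rfloor$.

*Step 1: bounds for $j\le n$.* For these indices, all weights in (3.6), with $k$ in place of $J$, are at least $1/4$. Hence

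$$
\sum_{j=1}^n(\delta_j+\delta_j')\le4\mathcal R,\qquad\sum_{j=0}^n\delta_j\le4\mathcal R+J^{-1}\|d\|^2.
$$

The last term accounts for $\delta_0$ when $J$ is even. Both $\|e_j\|^2$ and $\|d_{j+1}\|^2$ are at least $\|d_j\|^2-\delta_j$. Together with Lemma 3.1, this gives, for $j\le n$,

$$
\|e_j\|^2\ge(1-J^{-1})\|d\|^2-4\mathcal R,\qquad\|x_j\|\le(1+\tau)^{(n+1)/2}\|x\|\le X:=1.14\|x\|. \tag{5.4}
$$

*Step 2: a telescoping quantity.* Put

$$
f_j=d_j-\mathcal Ne_j=u_j-\mathcal Ke_j,\qquad g_j=d_{j+1}-\mathcal Ne_j,\qquad b_j=\operatorname{Re}(\mathcal Nx_j,\mathcal Ke_j).
$$

By (3.1), $\|f_j\|^2\le\delta_j$ and $\|g_j\|^2\le\delta_j'$. Galerkin orthogonality gives $(\mathcal Nx_j,u_j)=0$, so

$$
|b_j|=|\operatorname{Re}(\mathcal Nx_j,f_j)|\le(1+t)X\sqrt{\delta_j}.
$$

Let $m=\lfloor J/100\rfloor\ge1000$. Choose $j_1\in[1,m]$ and $j_2\in(n-m,n]$ with $\delta_{j_1},\delta_{j_2}\le4\mathcal R/m$. Then

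$$
0.23J\le j_2-j_1\le J/4,\qquad|b_{j_1}|+|b_{j_2}|\le0.13X\sqrt{\mathcal R}.
$$

Since $x_j-x_{j+1}=u_{j+1}$ and $\mathcal N(e_j-e_{j+1})=f_{j+1}-g_j$, we have

$$
b_j-b_{j+1}=\operatorname{Re}(\mathcal Nu_{j+1},\mathcal Ke_{j+1})+\operatorname{Re}\bigl(\mathcal Nx_j,\mathcal K\mathcal N^{-1}(f_{j+1}-g_j)\bigr). \tag{5.5}
$$

*Step 3: summation over $j_1\le j<j_2$.* By the Cauchy–Schwarz inequality, the second terms in (5.5) have a sum of modulus at most

$$
\frac{1+t}{1-t}\,tX\sqrt{2(j_2-j_1)\cdot4\mathcal R}\le1.43X\sqrt{\mathcal R}.
$$

For the first terms we use $u_j=\mathcal Ke_j+f_j$ and, from (3.1), $\|\mathcal Ke_j\|^2=t^2\|e_j\|^2-\delta_j+\|f_j\|^2$. This gives

$$
\begin{aligned}
\operatorname{Re}(\mathcal Nu_j,\mathcal Ke_j)&\ge0.99\|\mathcal Ke_j\|^2-1.01\|f_j\|\|\mathcal Ke_j\|\\
&\ge0.9\|\mathcal Ke_j\|^2-3\|f_j\|^2\\
&\ge0.9t^2\|e_j\|^2-3\delta_j.
\end{aligned}
$$

By (5.4), their sum is at least

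$$
0.9\bigl(0.23(1-J^{-1})\|d\|^2-\mathcal R\bigr)-12\mathcal R\ge0.2\|d\|^2-13\mathcal R.
$$

Therefore $0.2\|d\|^2-13\mathcal R\le1.56X\sqrt{\mathcal R}\le1.8\|x\|\sqrt{\mathcal R}$. ∎

**Proposition 5.4.** *If $\omega=1$, $J\ge10^5$ and $Jt^2\le1$, then $\rho(\mathcal E_{\rm sy})<1$ for every $\theta$-problem.*

*Proof.* Enlarging $\theta$, we may assume $Jt^2=1$. By Theorem 4.4 and Remark 2.1(b), it suffices to exclude the situation of Section 5.1.

First take $\psi=\pi/6$. Then $s^2=4/(3(J+1))$, so $ks^2\le1$ and $\mu\ge-0.34$. Also, $\tan(\pi/6\pm\theta)\in[0.573,0.582]$. By (5.2),

$$
\|p\|_{\pi/6}^2\le1.62\,\kappa\bigl(\|p\|_{\pi/6}^2+\|q\|_{\pi/6}^2\bigr).
$$

From now on take $\psi=\theta$. By (2.2), $\|v\|_{\pi/6}^2/\|v\|_\theta^2\in[0.86,0.87]$ for $v\neq0$. Hence $\|p\|^2\le2\kappa M$, and (5.1) gives

$$
\|x\|^2+\|y\|^2\le3M/\kappa.
$$

On the other hand, (5.2) with $\psi=\theta$ gives

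$$
\mathcal R+\mathcal R'\le\kappa M\tan2\theta\le0.0064\,\kappa M.
$$

Add the two inequalities of Lemma 5.3 and apply the Cauchy–Schwarz inequality. The factors $\kappa$ under the square root cancel, and we obtain

$$
2M\le\bigl(65\cdot0.0064+9\sqrt{3\cdot0.0064}\bigr)M<1.7M.
$$

This contradicts $M>0$. ∎

### 5.3. The critical angle for convergence

Corollary 4.6 and Propositions 5.2 and 5.4 yield the main theorem.

**Theorem 5.5.** *Let the local solvers be exact.*

*(i) For $J\ge10^5$, the symmetrized Schwarz iteration converges for every $\theta$-problem if and only if*

$$
(J+1)\sin^2\theta\le1.
$$

*(ii) For every $J\ge1$, it converges for every $\theta$-problem if $\cot\theta\ge\sqrt J+\frac12$, and it diverges for some $\theta$-problem if $\cot\theta<\sqrt J$.*

**Corollary 5.6.** *Let $n>10^5$. The symmetric Gauss–Seidel iteration converges for every complex $n\times n$ matrix with numerical range in $\{z\ne0:|\arg z|\le\theta\}$ if and only if $\sin\theta\le n^{-1/2}$.*

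*Proof.* For sufficiency, take the coordinate axes as the $V_j$, with $J=n-1$.

For necessity, take the problem of Corollary 4.6, with subspaces $\mathbb Cw_j$. Extend the form to $V\oplus\mathbb C^n$ by the Euclidean inner product. Replace $w_j$ by $(w_j,\delta\mathbf e_j)$, where $\mathbf e_0,\dots,\mathbf e_J$ is the standard basis. For small $\delta>0$, an eigenvalue outside the closed unit disc persists. The new vectors are linearly independent, and their stiffness matrix is the required example by Remark 2.1(a). ∎

**Corollary 5.7.** *Let $\omega=1$ and $J\ge2$. Assume (SD) and one of the convergence conditions of Theorem 5.5. Then $\|\mathcal E_{\rm sy}^m\|_a\le C\rho_0^m$ for all $m\ge0$, where $C$ and $\rho_0<1$ depend only on $J$, $\theta$ and $C_V$.*

*Proof.* It suffices to bound the resolvent of $\mathcal E_{\rm sy}$ uniformly on $|\lambda|\ge1$. The bound then extends to a slightly smaller circle, and Cauchy's formula applies.

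Suppose no such bound exists. Then there is a sequence of problems with vectors $\|x\|_0=1$ and numbers $|\lambda|\ge1$ for which $\|(\mathcal E_{\rm sy}-\lambda)x\|_0\to0$. By Theorem 4.7, a subsequence of the $\lambda$ converges to some $\lambda_*\ne1$.

Along a further subsequence, the Gram matrices of $a$ on $x_{-1},\dots,x_J,y_0,\dots,y_J$ converge. The limit defines a form that satisfies (2.1) after the null space of its Hermitian part is factored out. In this space let $V_j=\operatorname{span}\{u_j,v_j\}$. The relations $a(x_j,V_j)=a(y_j,V_j)=0$ persist, so the limit sweep has the eigenvalue $\lambda_*$. By Remark 2.1(a), this contradicts Theorem 5.5. ∎

**Remark 5.8.** (a) Theorem 5.5 also holds within the class of real problems. A complex example, regarded as a real space with the form $\operatorname{Re}a$, is a $\theta$-problem with the same projections.

(b) The bound $10^5$ has not been optimized. For $J=1$, the angle $\pi/4$ given by our formula agrees with [6]. There the endpoint must be excluded, since the planar form of Proposition 4.3 with the coordinate axes gives the eigenvalue $-t^2$. We have not determined the exact critical angle for convergence when $2\le J<10^5$ or $\omega\ne1$.

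## 6. Application to convection-diffusion problems

Consider

$$
-\epsilon\Delta u+\mathbf b\cdot\nabla u+cu=f\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega,
$$

with $\epsilon>0$, $\mathbf b\in[W^{1,\infty}(\Omega)]^d$, $c\in L^\infty(\Omega)$ and $c-\frac12\operatorname{div}\mathbf b\ge c_0>0$. On any conforming finite element space,

$$
\operatorname{Re}a[v]\ge\epsilon\|\nabla v\|_{L^2}^2+c_0\|v\|_{L^2}^2,\qquad
|\operatorname{Im}a[v]|\le\|\mathbf b\|_{L^\infty}\|\nabla v\|_{L^2}\|v\|_{L^2}.
$$

Thus (2.1) holds with

$$
t=\frac{\|\mathbf b\|_{L^\infty}}{2\sqrt{\epsilon c_0}}.
$$

Consecutive corrections in subspaces that do not interact through $a$ combine into one correction in their sum. For a two-level method ordered by colors, $J$ is therefore the number of colors.

With exact local solvers, $\mathcal P_{\rm sy}$ is invertible if $(J-1)t^2<1$, and the iteration converges if $(\sqrt J+\frac12)t\le1$. Neither statement restricts the coarse space, the overlap or the size of the subdomains. For $J\ge2$, Corollary 5.7 makes the convergence rate independent of the mesh whenever $C_V$ is. For any $t<1$, Proposition 5.2(ii) guarantees convergence with local solvers relaxed so that

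$$
\frac{\omega}{2-\omega}<\frac{1-t}{Jt^2}.
$$

These are worst-case results over all decompositions, and a particular decomposition may tolerate much more. They do not cover indefinite problems or explain the strongly convective experiments in [5].
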